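# Residual Amplification with Large-Step Gradient Descent: A Sharp Threshold at Margin Ratio Two

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent (GD) with a large step size oscillates around the max-margin line and can retain an orthogonal residual forever. Tarmoun et al. observed on pair-symmetric logistic regression that large steps sometimes amplify this residual and sometimes suppress it, and left the characterization open. We show that the worst case is decided by the ratio $\kappa$ of the largest margin to the smallest margin $\gamma$. For every $\kappa\ge2$ we construct three-dimensional data on which a small residual is permanently multiplied by $e^{\Omega(1/\gamma^2)}$, and this order of the exponent is optimal. For every $\kappa<2$, once the trajectory moves slowly through the tail of the loss, the linearized map from the initial to the limiting residual has norm at most one. This holds in every dimension, for noncommuting Hessians, and however far the sharpness exceeds the stability threshold. The proof extends the iteration to complex time and applies the maximum principle. Both results transfer to the nonlinear dynamics for initial residuals of size $e^{-\Theta(1/\gamma^2)}$, and we show that exponential smallness is necessary for the iterates to stay near the max-margin line.

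## 1 Introduction

GD is often run with step sizes at which its linearization is unstable [2]. On separable logistic regression the instability is temporary: the iterates advance along the max-margin direction, the curvature falls, and the oscillations stop [5, 6]. Their effect on the classifier can nevertheless last. If the support vectors do not span the data, some orthogonal directions receive only a finite amount of damping. Tarmoun, MacDonald, Emmanouilidis, Xu and Vidal [1] call the resulting deviation a *transient implicit bias*. Their experiments show that it can increase, decrease, or vary non-monotonically with the step size.

The limiting residual is the outcome of growth during the unstable phase and damping afterwards. Both can be exponentially large in $1/\gamma^2$, which leads to the question:

> *On which data can the unstable phase amplify a residual by more than the stable phase removes?*

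Our answer is the following.

> **In the tail of the loss, damping undoes all first-order growth if every margin is less than twice the smallest one. At ratio two and above, exponential amplification can survive.**

We prove three results.

1. For $\kappa<2$, the limiting residual map is nonexpansive, with no spanning, conditioning or commutativity assumption (Theorem 1).
2. For $\kappa\ge2$, two distinct margins in $\mathbb R^3$ suffice for permanent amplification by $e^{\Omega(1/\gamma^2)}$ (Theorem 2).
3. Confinement to a tube around the max-margin line extends to arbitrarily unstable starts, and the required initial radius is $e^{-\Theta(1/\gamma^2)}$ in the worst case (Theorem 3).

Section 2 discusses earlier work and Section 3 introduces the model. Sections 4 and 5 give the theorems and their consequences. The theorems are proved in the appendices.

**Notation.** Norms are Euclidean or operator norms, and $\preceq$ is the Loewner order. The imaginary part of a matrix is taken entrywise, and $\top$ denotes transposition without conjugation. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

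## 2 Related Work

| | Quantity controlled | Amplification of the limiting residual |
|---|---|---|
| Wu et al. [5] | Iterates, with spanning support vectors | The limit forgets the initialization |
| [6–10] | Loss and transition time | Not studied |
| Tarmoun et al. [1] | Iterates near the max-margin line | Observed numerically |
| **This work** | Initial-to-limiting residual map | Sharp threshold and optimal exponential order |

**Large steps on separable data.** Convergence to the max-margin direction was proved for small steps by Soudry et al. [4], and for arbitrary steps under a spanning condition by Wu, Braverman and Lee [5]. Wu et al. [6] obtained accelerated loss rates. The duration of the unstable phase has since been studied in [7, 9, 10], and Wen, Wen and Teng [8] determined its worst-case dependence on the step size. These loss and time bounds do not compare the limiting residual with the initial one.

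**Products of unstable steps.** The scalar calculation that suggests our threshold is classical in the theory of entire functions [11]. Chebyshev step sizes are a familiar example of unstable factors with a small product [12, 13], and Clément and Steinerberger [14] estimate a scalar product for exponentially growing steps. In those settings the factors commute. Here the eigenvectors of the Hessian move.

Balancing growth against decay, and continuing a slow variable into complex time, are ideas from the theory of delayed bifurcations of Neishtadt [15] and Baesens [16]. Itin [17] applies that balance to optimizers. Our interpolation of time adapts the classical Fatou coordinate [18, §10]. The additional ingredient is an exact inequality for noncommuting products (Lemma 3), which we have not found in the literature.

**Relationship to [1].** The data model, the subspace decomposition and the question come from [1]. That paper proves persistence of the residual under a simultaneous diagonalizability assumption, and demonstrates amplification experimentally. Its convergence theorem requires an admissible step size. Section 5 shows that, with the constants given there for logistic regression, admissible starts are linearly stable. Our results cover the linearly unstable regime.

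## 3 Setup and Motivation

Fix a unit vector $v$. A pair-symmetric dataset consists of $N$ pairs $\pm a_iv+u_i$ with labels $\pm1$, where $a_i>0$, $u_i\perp v$ and $0<\|u_i\|\le1$. Repeated pairs are allowed. Write $\theta=\theta^\parallel v+\theta^\perp$ with $\theta^\perp\in\operatorname{span}\{u_i\}$. We run $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$ from $\theta_0^\parallel\ge0$ on
$$
\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N\Big[\phi\big(a_i\theta^\parallel+\langle u_i,\theta^\perp\rangle\big)+\phi\big(a_i\theta^\parallel-\langle u_i,\theta^\perp\rangle\big)\Big],\qquad \phi(x)=\log(1+e^{-x}).
$$
The max-margin direction is $v$. Set
$$
\gamma=\min_i a_i,\qquad p_i=a_i/\gamma,\qquad \kappa=\max_i p_i,\qquad n=\lceil\gamma^{-2}\rceil .
$$
We call $\kappa$ the *margin ratio*. Let $q(x)=1/(1+e^x)$, so that $\phi'=-q$ and $\phi''=q-q^2$.

### 3.1 Warmup Example

This example is motivation only. Once the support vectors dominate the drift, $e^{\gamma\theta_t^\parallel}$ grows linearly in $t$. A direction seen only by points of margin $\kappa\gamma$, with $\kappa>1$, then has curvature proportional to $t^{-\kappa}$. Its residual is multiplied by roughly
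$$
P=\prod_{t\ge1}\big(1-(T/t)^\kappa\big),
$$
where $T$ is comparable to the length of the unstable phase. For large half-integer $T$, the quantity $T^{-1}\log|P|$ is a Riemann sum for the classical integral
$$
\int_0^\infty\log|1-x^{-\kappa}|\,dx=\pi\cot(\pi/\kappa).\tag{1}
$$
The integral changes sign at $\kappa=2$, where Euler's formula gives $P=\sin(\pi T)/(\pi T)$.

This calculation gives no upper bound in higher dimension. A rotating Hessian could pass a tiny part of an exponentially large oscillation into a direction that is barely damped. Excluding this requires an exact argument.

### 3.2 Subspace Decomposition and the Residual Map

The line $\theta^\perp=0$ is invariant. On it, the coordinate $s=\gamma\theta^\parallel$ evolves by
$$
s_{t+1}=s_t+h(s_t),\qquad h(s)=\frac{\eta\gamma^2}{N}\sum_i p_i\,q(p_is),\qquad s_0=\gamma\theta_0^\parallel .
$$
The orthogonal Hessian on the line, multiplied by $\eta$, is
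$$
A(s)=\frac\eta N\sum_i\phi''(p_is)\,u_iu_i^\top .
$$
The derivative of $\theta_t^\perp$ with respect to $\theta_0^\perp$, at $\theta_0^\perp=0$, is therefore
$$
J_t=(I-A(s_{t-1}))\cdots(I-A(s_0)).
$$
The limit $J_\infty$ exists by Lemma 2, and we call it the *residual map*. Amplification means $\|J_\infty\|>1$. It is impossible if $\|A(s_0)\|\le2$, since every factor is then nonexpansive. For all data, step sizes and starts, Lemma 1 gives
$$
\sup_t\|J_t\|\le(1+\eta)\,4^n.\tag{2}
$$

## 4 Amplification Analysis

The threshold is exact under the following condition on the start.

> **Assumption T($\varepsilon$) (Slow Tail).**
>
> **T.1.** The start lies in the tail of the loss: $e^{-s_0}\le\varepsilon$.
>
> **T.2.** One step changes the smallest logit only slightly: $h(s_0)\le\varepsilon$.

The assumption does not require stability. It allows $\|A(s_0)\|$ of order $\varepsilon/\gamma^2$, whereas the stability threshold is $2$.

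**Theorem 1 (No amplification below ratio two).** *For every $\kappa\in[1,2)$ there are $\varepsilon\in(0,1/4]$ and $C<\infty$, depending only on $\kappa$, such that the following hold for every dataset of margin ratio $\kappa$.*

*(i) Under Assumption T($\varepsilon$),* $\ \|J_\infty\|\le1$.

*(ii) For every $\eta>0$ and $s_0\ge0$,* $\ \|J_\infty\|\le(1+\eta)^{C(1+1/(\eta\gamma^2))}$.

**Theorem 2 (Exponential amplification from ratio two).**

*(i) For every $\kappa>2$ there are $c,Q_0>0$ with the following property. Suppose $\gamma,\eta>0$ and $s_0\ge0$ satisfy*
$$
Q_0\le Q:=\eta e^{-\kappa s_0}\le(2\kappa\gamma)^{-2}.
$$
*Then some dataset in $\mathbb R^3$ with $v=e_1$ and margins $\gamma$ and $\kappa\gamma$ has*
$$
h(s_0)\le2\kappa\gamma^2Q,\qquad\|J_\infty e_3\|\ge e^{c/\gamma^2}.
$$

*(ii) Let $\kappa=2$. For every $s_0\ge0$ and every sufficiently large $\eta$ there is $c>0$ such that, for all sufficiently small $\gamma$, some dataset of four pairs in $\mathbb R^3$ with margins $\gamma$ and $2\gamma$ has $h(s_0)\le\eta\gamma^2$ and $\|J_\infty e_3\|\ge e^{c/\gamma^2}$.*

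These examples satisfy T($\varepsilon$) for any prescribed $\varepsilon$: fix a large $s_0$, then a large $\eta$, and let $\gamma\to0$. Hence **Theorem 1(i) holds at ratio $\kappa$ if and only if $\kappa<2$.** By (2), the order $1/\gamma^2$ of the exponent is optimal.

The next theorem relates $J_t$ to the nonlinear iterates.

**Theorem 3 (Size of the perturbative region).**

*(i) If $\kappa h(s_0)\le1/2$ and $\|\theta_0^\perp\|\le e^{-6n}/\kappa$, then for all $t\ge0$,*
$$
\|\theta_t^\perp\|\le e^{4n}\|\theta_0^\perp\|,\qquad\|\theta_t^\perp-J_t\theta_0^\perp\|\le\kappa e^{16n}\|\theta_0^\perp\|^2 .
$$

*(ii) Take one pair with $\|u_1\|=1$, and any $s_0\ge0$ and $\eta$ with $\|A(s_0)\|=24$. Put $M=2^{1/(280\gamma^2)}$. Then $\sup_t\|J_t\|\ge M$, and every trajectory with $\sup_t\|\theta_t^\perp\|\le\log4$ has $\|\theta_0^\perp\|\le(\log4)/M$.*

Part (ii) also shows that the intermediate products in Theorem 1(i) can be exponentially large.

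## 5 Consequences of the Theory

**A polynomial–exponential gap from the origin.** Take $\theta_0^\parallel=0$ and $\eta=(2\max_ia_i)^{-2}$, with no tail assumption. For fixed $\kappa$ and $\gamma\to0$, Theorems 1(ii) and 2(i), together with (2), give
$$
\sup_{\text{data}}\|J_\infty\|\le\gamma^{-O(1)}\quad\text{if }\kappa<2,\qquad\qquad\sup_{\text{data}}\|J_\infty\|=e^{\Theta(1/\gamma^2)}\quad\text{if }\kappa>2 .
$$

**The nonlinear iterates.** Let $\|\theta_0^\perp\|\le e^{-17n}/\kappa$. In the setting of Theorem 1(i), Theorem 3 gives
$$
\limsup_{t\to\infty}\|\theta_t^\perp\|\le(1+e^{-n})\|\theta_0^\perp\|.
$$
In the examples of Theorem 2, with $\theta_0^\perp$ parallel to $e_3$, it gives
$$
\liminf_{t\to\infty}\|\theta_t^\perp\|\ge(e^{c/\gamma^2}-1)\|\theta_0^\perp\|.
$$

**How far admissibility can be relaxed.** We use the notation of [1, Definition B.2]. Let $H$ be the orthogonal Hessian, $\lambda_0$ its initial norm, and $r$ the tube radius. For logistic regression, [1, Proposition 1] supplies the tolerance $\delta=\cosh(u_{\max}r)-1$, where $u_{\max}=\max_i\|u_i\|$.

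Admissibility requires $d:=\eta(1+\delta)\lambda_0-2>0$ and implies $2(1+\delta)d\,\eta G_\parallel/\beta\le r^2$. Here $G_\parallel$ bounds the parallel gradient and $-H'\succeq\beta H$. Since $|\phi'''|\le q$, we have $\beta\lambda_0\le u_{\max}^2G_\parallel$. Therefore
$$
2d(2+d)\le u_{\max}^2r^2\le2\delta,\qquad\text{so}\qquad\eta\lambda_0=\frac{2+d}{1+\delta}<2 .
$$
With this tolerance, admissible starts are linearly stable in the orthogonal directions.

Theorem 3(i) extends tube invariance to arbitrarily large $\eta\lambda_0$. The tubes allowed in [1] have $u_{\max}r<\operatorname{arccosh}2<\log4$. By Theorem 3(ii), any such extension must assume an exponentially small initial residual.

**Extension to multiclass cross-entropy.** Theorem 1(i) also holds for the $K$-class simplex model of [1], with T.1 replaced by $(K-1)e^{-s_0}\le\varepsilon$. Appendices A and B treat both models at once.

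## 6 Conclusion

A single ratio of margins decides whether large steps can permanently amplify a small residual in the slow tail. Below two, damping cancels all growth, even when the Hessians do not commute. From two onwards, the surviving amplification can have the largest possible exponential order. Our results concern trajectories that stay near the max-margin line. They do not describe trajectories that leave the tube, and the amplifying examples are proved only for binary classification.

## Appendix Roadmap

- Appendix A: preliminary estimates and the common form of the binary and multiclass models.
- Appendix B: proof of Theorem 1.
- Appendix C: proof of Theorem 2.
- Appendix D: proof of Theorem 3.

## A Preliminaries

**Lemma 1 (Real-time estimates).** *In the binary model, for $s\ge0$,*
$$
\tfrac12\le-\frac{h'(s)}{h(s)}\le\kappa,\qquad\|A(s)\|\le n\,h(s),\qquad\frac1{h(s_t)}\ge\frac1{h(s_0)}+\frac t2 .
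$$
*Moreover, (2) holds.*

*Proof.* The first claim follows from $-q'/q=1-q\in[\frac12,1]$ on $[0,\infty)$. The second follows from $\phi''\le q$, $p_i\ge1$ and $\|u_i\|\le1$. The first claim gives
$$
\frac1{h(s_{t+1})}\ge\frac{e^{h(s_t)/2}}{h(s_t)}\ge\frac1{h(s_t)}+\frac12,
$$
which proves the third.

Thus $\|I-A(s_t)\|\le\max\{1,2n/t-1\}$ for $t\ge1$. The product of these bounds is $\binom{2n-1}{n}\le4^n$. The factor at $t=0$ has norm at most $1+\eta$. ∎

**A common form.** In the rest of Appendices A and B we consider $s_{t+1}=s_t+h(s_t)$ with $s_0\ge0$ and
$$
q_i(s)=\frac{\nu}{\nu+e^{p_is}},\qquad h=\sum_ic_iq_i,\qquad A=\sum_i\big(q_i\Sigma_i-q_i^2\Sigma_i'\big).\tag{3}
$$
Here $\nu\ge1$, $c_i>0$, $1=p_1\le p_i\le\kappa$, and the real symmetric matrices satisfy $0\preceq\Sigma_i'\preceq\Sigma_i$. The binary model has $\nu=1$ and $\Sigma_i'=\Sigma_i$.

The multiclass model has this form with $\nu=K-1$, taking as $a_i$ the effective margins $\tilde a_i$ of [1]. Indeed, by [1, Appendix D.2], its drift is a positive combination of the $q_i$. Its orthogonal Hessian form is an average of variances of logit perturbations, under laws that put mass $1-q_i$ on the true class and $q_i/\nu$ on each other class. Measure the perturbations $\Delta_j$ relative to the true class. Each variance then equals
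$$
q_i\operatorname{avg}_j(\Delta_j^2)-q_i^2\big(\operatorname{avg}_j\Delta_j\big)^2,
$$
with averages over the other classes. Jensen's inequality gives $\Sigma_i'\preceq\Sigma_i$.

**Lemma 2 (Existence and approximation of the limit).** *For $\delta\ge0$, define $J_t^\delta$ by replacing $A(s)$ with $e^{-\delta s}A(s)$, keeping the same sequence $s_t$. Then $J_\infty^\delta$ exists, and $J_\infty^\delta\to J_\infty$ as $\delta\downarrow0$.*

*Proof.* We have $e^{s_{t+1}}-e^{s_t}\ge e^{s_t}h(s_t)\ge c_1/2$, so $e^{s_t}\gtrsim1+t$. For $\delta>0$ the product therefore converges absolutely. Write
$$
A(s_t)=q_1(s_t)\Sigma_*+E_t,\qquad\Sigma_*=\sum_{i:\,p_i=1}\Sigma_i .
$$
Then $\sum_t\|E_t\|<\infty$. Also $\sum_tq_1(s_t)=\infty$, because $h\lesssim q_1$ and $s_t\to\infty$.

Fix $T$ so large that $q_1(s_T)\|\Sigma_*\|\le1$, and put $e_T=\exp(\sum_{t\ge T}\|E_t\|)-1$. Expanding the product in the matrices $E_t$ gives
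$$
\|J_t^\delta-P_t^\delta J_T^\delta\|\le e_T\|J_T^\delta\|,\qquad P_t^\delta=\prod_{j=T}^{t-1}\big(I-e^{-\delta s_j}q_1(s_j)\Sigma_*\big),
$$
because each factor of $P_t^\delta$ is nonexpansive.

Let $\Pi$ be the orthogonal projector onto $\ker\Sigma_*$. Divergence of $\sum q_1(s_j)$ gives $P_\infty^0=\Pi$ and $P_\infty^\delta\to\Pi$ as $\delta\downarrow0$. Hence all limit points of $J_t$ as $t\to\infty$, and of $J_\infty^\delta$ as $\delta\downarrow0$, lie within $e_T\|J_T\|$ of $\Pi J_T$. The norms $\|J_T\|$ are bounded, since $A(s_t)\succeq0$ tends to zero. As $e_T\to0$, all these limit points coincide. ∎

## B Proof of Theorem 1

### B.1 An inequality for noncommuting products

**Lemma 3.** *Let $G$ be holomorphic on $\operatorname{Re}z>-1$, with $G(z)^\top=G(z)$ and $G$ real on the real axis. Suppose that $\|G(z)\|\le C(1+|z|)^{-1-\delta}$ for some $C,\delta>0$, and that*
$$
\operatorname{Im}G(-\tfrac12+i\tau)\preceq0\qquad\text{for all }\tau>0 .
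$$
*Then $\big\|\cdots(I-G(2))(I-G(1))(I-G(0))\big\|\le1$.*

*Proof.* The product $Y(z)=\cdots(I-G(z+1))(I-G(z))$ converges locally uniformly and satisfies $Y(\bar z)=\overline{Y(z)}$. It tends to $I$ as $|\operatorname{Im}z|\to\infty$, uniformly on $|\operatorname{Re}z|\le\frac12$. For a real unit vector $\xi$, put
$$
y(z)=Y(z)^\top\xi,\qquad\psi(z)=y(z)^\top y(-z).
$$
Then $y(z)=(I-G(z))\,y(z+1)$, and $\psi$ is holomorphic on $|\operatorname{Re}z|<1$.

Consider the half-strip $0\le\operatorname{Re}z\le\frac12$, $\operatorname{Im}z\ge0$. On its bottom edge $\psi$ is real. On its left edge $\psi(i\tau)=\|y(i\tau)\|^2$ is real. On its right edge $z=\frac12+i\tau$ we have $1-z=\bar z$, so
$$
y(-z)=\big(I-\overline{G(-\tfrac12+i\tau)}\big)\,\overline{y(z)} .
$$
For real symmetric $S$, the number $y^\top S\bar y$ is real. Therefore
$$
\operatorname{Im}\psi(z)=y(z)^\top\,\operatorname{Im}G(-\tfrac12+i\tau)\,\overline{y(z)}\le0
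$$
on the right edge. Finally, $\psi\to1$ at infinity. The maximum principle [3] gives $\operatorname{Im}\psi\le0$ throughout the half-strip.

Since $\operatorname{Im}\psi$ vanishes on the left edge, the Cauchy–Riemann equations give
$$
\frac d{d\tau}\|y(i\tau)\|^2=-\frac{\partial}{\partial x}\operatorname{Im}\psi(x+i\tau)\Big|_{x=0}\ge0 .
$$
Hence $\|Y(0)^\top\xi\|^2\le\lim_{\tau\to\infty}\psi(i\tau)=1$. ∎

### B.2 The parallel dynamics in complex time

Fix $\kappa\in[1,2)$ and set $\beta=\pi(2-\kappa)/12$ and $\omega=\pi/2+2\beta$. Then
$$
\omega\le\tfrac{2\pi}3,\qquad\kappa\omega\le\pi-2\beta,\qquad(\kappa-1)\omega\le\tfrac\pi2-4\beta.\tag{4}
$$
In the rest of this appendix, implicit constants depend only on $\kappa$, and $\varepsilon$ is sufficiently small in terms of $\kappa$.

**Lemma 4 (Interpolation).** *In model (3), suppose $\nu e^{-s_0}\le\varepsilon$ and $h(s_0)\le\varepsilon$. There is a holomorphic function $\sigma$ on $\operatorname{Re}z>-1$, real on the real axis, such that:*

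*(a) $\sigma(t)=s_t$ for all integers $t\ge0$;*

*(b) $\operatorname{Re}\sigma\ge s_0-\log3$, and $0\le\operatorname{Im}\sigma(z)\le\omega$ whenever $\operatorname{Im}z\ge0$;*

*(c) $|e^{\sigma(z)}|\ge c(1+|z|)$, where $c>0$ may depend on the instance.*

*Proof.*

*Step 1: The drift on a sector.* Put $w_0=e^{s_0}$ and
$$
D=\{w_0/2+\zeta:\ \zeta\ne0,\ |\arg\zeta|<\omega\},\qquad\Omega=\log D,
$$
with the principal logarithm. Both domains are simply connected. Every $w\in D$ has $|\arg w|<\omega$ and $|w|\ge(w_0/2)\sin\omega\ge w_0/3$.

Let $m(r)=\nu\sum_ic_ir^{-p_i}$. Since $m(w_0)\le2h(s_0)\le2\varepsilon$ and $1\le p_i\le2$,
$$
c_1\nu\le r\,m(r)\le6\varepsilon w_0\qquad(r\ge w_0/3).\tag{5}
$$
In particular $m(|w|)=O(\varepsilon)$ on $D$.

Put $b(w)=\nu\sum_ic_iw^{1-p_i}$. For $w\in D$ with $\operatorname{Im}w\ge0$, every summand has argument in $[-\pi/2+4\beta,0]$, by (4). So does $b(w)$, and $|b(w)|\asymp|w|\,m(|w|)$. The lower half-plane is symmetric. Since $q_i(\log w)=\nu w^{-p_i}(1+O(\varepsilon))$, it follows that
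$$
w\,h(\log w)=b(w)(1+O(\varepsilon))\qquad(w\in D).
$$
Any quantity $X=b(w)(1+O(\varepsilon))$ therefore satisfies
$$
\operatorname{Re}X\asymp|X|\asymp|w|\,m(|w|),\qquad\arg X\in[-\tfrac\pi2+3\beta,\ \beta]\ \text{ if }\operatorname{Im}w\ge0,\tag{6}
$$
with the reflected interval if $\operatorname{Im}w\le0$.

*Step 2: Forward orbits.* Let $F(s)=s+h(s)$. For $s\in\Omega$ and $w=e^s$, the increment $X=e^{F(s)}-w=w(e^{h(s)}-1)$ satisfies (6). The complement of $D$ is a translate of the convex cone of half-angle $\pi/2-2\beta$ about the negative axis. This cone contains $-X$, so $w+X\notin D$ would imply $w\notin D$. Since also $|\operatorname{Im}F(s)|<\pi$, we obtain $F(\Omega)\subset\Omega$.

Write $w^{(k)}=e^{F^k(s)}$, $x_k=\operatorname{Re}w^{(k)}$ and $m_k=m(|w^{(k)}|)$. By (5) and (6),
$$
x_{k+1}-x_k\asymp|w^{(k)}|\,m_k\ge c_1\nu,
$$
so $x_k\to\infty$ locally uniformly in $s$. For $x\in[x_k,x_{k+1}]$ we have $|x|\le2|w^{(k)}|$, and hence $w_0^2+x^2\le13|w^{(k)}|^2$. Using (5) again,
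$$
m_k^2\lesssim\varepsilon w_0\,\frac{x_{k+1}-x_k}{|w^{(k)}|^2}\lesssim\varepsilon\int_{x_k}^{x_{k+1}}\frac{w_0\,dx}{w_0^2+x^2}.
$$
Thus $\sum_km_k^2$ converges locally uniformly on $\Omega$ and is $O(\varepsilon)$. It tends to zero as $s\to+\infty$ along the real axis.

*Step 3: A time coordinate.* Within distance one of $s\in\Omega$, termwise differentiation gives $h',h''=O(m(|e^s|))$. Also $0<|h(s)|\lesssim m(|e^s|)$. Taylor's formula then gives
$$
R(s):=\frac{h(F(s))}{h(s)F'(s)}=1+O\big(m(|e^s|)^2\big).
$$
By Step 2, the function $V(s)=h(s)\prod_{k\ge0}R(F^k(s))$ is holomorphic on $\Omega$ and equals $h(s)(1+O(\varepsilon))$. It is positive on the real axis, where $V/h\to1$ at $+\infty$. By construction, $V\circ F=F'\,V$.

Define $\Phi(s)=\int_{s_0}^sds'/V(s')$. The derivative of $\Phi\circ F-\Phi$ vanishes, so this difference is constant. The constant is
$$
\lim_{s\to+\infty}\int_s^{s+h(s)}\frac{ds'}{V(s')}=1,
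$$
because $h\to0$ and $|h'/h|\le\kappa$ on the real axis. Consequently $\Phi(s_t)=t$.

*Step 4: Inversion on a half-plane.* Since $0<V=O(\varepsilon)$ on $[s_0-\frac12,s_0]$, this interval contains a point $s_{-1}$ with $\Phi(s_{-1})=-1$. The field $X(w)=wV(\log w)$ satisfies (6), and it is bounded by (5). For $|\alpha|<\pi/2$, solve
$$
\frac{dw_\alpha}{dr}=e^{i\alpha}X(w_\alpha),\qquad w_\alpha(0)=e^{s_{-1}} .
$$
Let $D_+\subset D$ be the closed sector with vertex $e^{s_{-1}}$ and directions $[0,\omega]$.

Suppose $\alpha>0$. On the real edge of $D_+$ the velocity has argument $\alpha$. On the other edge its argument lies in $(\omega-\pi,\omega)$, by (6). It points strictly inward on both edges, so the solution stays in $D_+$ and exists for all $r\ge0$. For $\alpha=0$ the solution is real, and negative $\alpha$ follow by conjugation.

Define $\sigma(-1+re^{i\alpha})=\log w_\alpha(r)$ for $r>0$. This function is continuous. Since $\frac d{dr}\Phi(\log w_\alpha)=e^{i\alpha}$, it satisfies $\Phi(\sigma(z))=z$. It is holomorphic because $\Phi'\ne0$.

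Claim (a) follows because $\Phi$ is increasing on the real axis. Claim (b) follows from $D_+\subset D$ and Step 1. Finally, integrating $1/X$ along the segment from $e^{s_{-1}}$ to $e^{\sigma(z)}$ gives
$$
|z+1|\lesssim\frac{|e^{\sigma(z)}-e^{s_{-1}}|}{c_1\nu}.
$$
Together with $|e^{\sigma(z)}|\ge w_0/3$, this proves (c). ∎

### B.3 Completion of the proof

*Part (i).* Fix $0<\delta\le\beta/\omega$ and put $G(z)=e^{-\delta\sigma(z)}A(\sigma(z))$. By Lemma 4, $G$ is holomorphic, symmetric and real on the real axis, and it has the decay required in Lemma 3. It remains to check the sign condition.

Let $\operatorname{Im}z>0$ and $s=\sigma(z)$. For real $\xi$, the number $\xi^\top A(s)\xi$ is a nonnegative combination of terms $q_i-\vartheta_iq_i^2$ with $\vartheta_i\in[0,1]$. By (4),
$$
0\le p_i\operatorname{Im}s\le\pi-2\beta .
$$
Hence $\operatorname{Im}e^{p_is}\ge0$ and $\operatorname{Im}q_i\le0$. Since $|q_i|=O(\varepsilon)$,
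$$
\operatorname{Im}(q_i-\vartheta_iq_i^2)=(1-2\vartheta_i\operatorname{Re}q_i)\operatorname{Im}q_i\le0 .
$$
The same term equals $\nu e^{-p_is}(1+O(\varepsilon))$, so its argument lies in $[-\pi+\beta,0]$. The argument of $e^{-\delta s}$ lies in $[-\beta,0]$. Therefore $\operatorname{Im}\,\xi^\top G(z)\xi\le0$.

Lemma 3 now gives $\|J_\infty^\delta\|\le1$, and Lemma 2 gives $\|J_\infty\|\le1$.

*Part (ii).* By Lemma 1, $h(s_t)\le\varepsilon$ for $t\ge2/\varepsilon$. While $s_t<\log(1/\varepsilon)$,
$$
h(s_t)\ge\eta\gamma^2q(2s_t)\ge\eta\gamma^2\varepsilon^2/2 .
$$
Thus Assumption T($\varepsilon$) holds after at most $C(1+1/(\eta\gamma^2))$ steps. Each of these steps contributes a factor of norm at most $1+\eta$, and part (i) bounds the remaining product. ∎

## C Proof of Theorem 2

### C.1 The construction

Take $v=e_1$. Use $N_1$ pairs with $(a_i,u_i)=(\gamma,e_2)$ and $N_2$ pairs with $(a_i,u_i)=(\kappa\gamma,ue_3)$, where $N=N_1+N_2$ and $N_2\ge N/4$. Then
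$$
h(s)=\frac{\eta\gamma^2}N\big[N_1q(s)+N_2\kappa\,q(\kappa s)\big],\qquad\|J_\infty e_3\|=\prod_{t\ge0}|1-k(s_t)|,
$$
where $k(s)=\eta(N_2/N)u^2\phi''(\kappa s)$.

The sequence $s_t$ does not depend on $u$, so we can choose $u$ to keep every factor away from zero. Let
$$
\bar s=\kappa^{-1}\log(\eta/20),
$$
which will exceed $s_0$. Let $j$ satisfy $s_j\le\bar s<s_{j+1}$, put $s_*=(s_j+s_{j+1})/2$, and choose $u>0$ so that $k(s_*)=1$. Since $e^{-x}/4\le\phi''(x)\le e^{-x}$ for $x\ge0$,
$$
u^2\le\tfrac45e^{\kappa(s_*-\bar s)},\qquad k(s)\ge\tfrac14e^{\kappa(s_*-s)}\quad(s\ge0).\tag{7}
$$
Below we have $s_*-\bar s\to0$, so the normalization $u\le1$ eventually holds.

From $k(s)=\phi''(\kappa s)/\phi''(\kappa s_*)$ we obtain the identity
$$
1-k(s)=\big(1-e^{-\kappa(s-s_*)}\big)\,\frac{1-e^{-\kappa(s+s_*)}}{(1+e^{-\kappa s})^2}.
$$
Let $L(x)=\log|1-e^{-\kappa x}|$. For $s\ge0$ and $e^{\kappa s_*}\ge2$, the identity gives
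$$
\log|1-k(s)|\ge L(s-s_*)-3e^{-\kappa s}.\tag{8}
$$

**Lemma 5 (From the product to an integral).** *Fix $\kappa>1$, $\ell>0$, and a continuous function $g\asymp e^{-x}$ on $[-\ell,\infty)$. Consider a sequence of these instances with $\gamma\to0$, $\eta\ge60$ and $e^{-\kappa\bar s}\to\mu$. Suppose that $h(\bar s+x)/(\gamma^2g(x))\to1$ uniformly on $x\ge-\ell$. Suppose also that there are times $t_0$ with $s_{t_0}-\bar s\ge-\ell$ and $s_{t_0}-\bar s\to-\ell$. Then*
$$
\liminf\ \gamma^2\sum_{t\ge t_0}\log|1-k(s_t)|\ \ge\ \int_{-\ell}^\infty\frac{L(x)-3\mu e^{-\kappa x}}{g(x)}\,dx .
$$

*Proof.* From $t_0$ onwards the steps are $O(\gamma^2)$, so $s_*-\bar s\to0$. Put $x_t=s_t-s_*$. By (8), the scaled sum is at least the integral of the step function
$$
f(x)=\frac{\gamma^2}{h(s_t)}\big[L(x_t)-3e^{-\kappa s_t}\big],\qquad x\in[x_t,x_{t+1}),\quad t\ge t_0,
$$
extended by zero to the left. It converges almost everywhere to the stated integrand on $(-\ell,\infty)$, and to zero elsewhere.

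On $[x_t,x_{t+1})$ we have $|x_t|\ge|x|/3$. For $t\le j$ this follows from $|x|\le|x_t|$. For $t>j$ it follows from $x_t\ge h(s_j)/2\ge h(s_t)/2$. Eventually also $|x-x_t|\le1$ and $x_{t_0}\ge-\ell-1$. Hence
$$
|f(x)|\lesssim\Big(1+\log^+\frac1{|x|}\Big)e^{-(\kappa-1)x}\,\mathbf 1_{\{x\ge-\ell-1\}},
$$
and dominated convergence applies. ∎

### C.2 Ratios above two

*Step 1: A positive integral.* Let $g(x)=be^{-x}+20\kappa e^{-\kappa x}$. By dominated convergence and (1),
$$
\lim_{\ell\to\infty}\lim_{b\to\infty}\ b\int_{-\ell}^\infty\frac{L(x)}{g(x)}\,dx=\int_{-\infty}^\infty L(x)e^x\,dx=\pi\cot\frac\pi\kappa>0 .
$$
Fix $\ell\ge4$ and $b>0$, depending only on $\kappa$, such that $\Lambda:=\int_{-\ell}^\infty L/g>0$. Choose $N_1=1$ and $N=\lceil\eta e^{-\bar s}/b\rceil$.

*Step 2: The hypotheses of Lemma 5.* Consider any sequence of parameters with $s_0\ge0$, $Q\le(2\kappa\gamma)^{-2}$ and $Q\to\infty$. Then $\gamma\to0$, while $\eta$, $N$ and $\bar s-s_0$ tend to infinity. Substitution shows that $h(\bar s+x)/(\gamma^2g(x))\to1$ uniformly on $x\ge-\ell-1$, and that $\mu=0$. For large $Q$,
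$$
h(s_0)\le\gamma^2\big[b(Q/20)^{1/\kappa}+\kappa Q\big]\le2\kappa\gamma^2Q\le\frac1{2\kappa}.
$$
All steps are therefore shorter than one, so some iterate lies in $[\bar s-\ell-1,\bar s-\ell)$. From there on, steps are $O(\gamma^2)$. The first time $t_0$ with $s_{t_0}\ge\bar s-\ell$ thus satisfies the hypothesis of Lemma 5.

*Step 3: Conclusion.* For $t<t_0$, (7) gives $k(s_t)\ge2$, so these factors have modulus at least one. Hence
$$
\liminf\ \gamma^2\log\|J_\infty e_3\|\ge\Lambda .
$$
The sequence of parameters was arbitrary. Part (i) therefore holds with $c=\Lambda/2$ and a sufficiently large $Q_0$.

### C.3 Ratio exactly two

Here the integral (1) vanishes, and the next term decides the sign. Take $N_1=3$ and $N_2=1$. Fix $s_0$ and a large $\eta$, and let $\gamma\to0$. Clearly $h(s_0)\le\eta\gamma^2$. Lemma 5 applies with $t_0=0$, $\ell=\bar s-s_0$, $\mu=e^{-2\bar s}$ and $g(x)=h(\bar s+x)/\gamma^2$, none of which depends on $\gamma$.

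Put $\rho=e^{\bar s}$, $w=\rho e^x$ and $w_0=e^{s_0}$. Uniformly for $w\ge1$,
$$
\Big(\frac{3w}{1+w}+\frac{2w}{1+w^2}\Big)^{-1}=\frac13\Big(1+\frac1{3w}+O(w^{-2})\Big).
$$
With $\lambda(w)=\log|1-\rho^2/w^2|$, the integral in Lemma 5 equals
$$
\frac4{3\eta}\int_{w_0}^\infty\big(\lambda(w)-3w^{-2}\big)\Big(1+\frac1{3w}+O(w^{-2})\Big)\,dw.\tag{9}
$$
Let $\rho\to\infty$ with $w_0$ fixed. By (1), $\int_{w_0}^\infty\lambda=-\int_0^{w_0}\lambda=O(\log\rho)$. Splitting the range at $w=\rho$ gives
$$
\int_{w_0}^\infty\frac{\lambda(w)}w\,dw=\log^2\frac\rho{w_0}+O(1),\qquad\int_{w_0}^\infty\frac{|\lambda(w)|}{w^2}\,dw=O(\log\rho).
$$
Thus (9) equals $\frac4{9\eta}\big(\log^2\rho+O(\log\rho)\big)$. Since $\rho^2=\eta/20$, it is positive for every sufficiently large $\eta$. Taking $c$ to be half of this value proves part (ii). ∎

**Remark (Both parts of Assumption T are needed).** For fixed $s_0$ and $\eta$, the integral in Lemma 5 for these four pairs is continuous in $\kappa$. It therefore remains positive for some $\kappa<2$, so T.1 cannot be dropped.

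For T.2, fix $s_0$ and any two-margin dataset of the above form with $\kappa>1$, and let $\eta\to\infty$. Then $k(s_0)\asymp\eta$ and $s_1\gtrsim\eta$. The growth estimate in Lemma 2 gives $\sum_{t\ge1}k(s_t)\to0$. Hence $\|J_\infty\|\gtrsim\eta$.

## D Proof of Theorem 3

Write $y_t=\theta_t^\perp$, $\tilde s_t=\gamma\theta_t^\parallel$ and $A_t=A(s_t)$. As in [1], the orthogonal update is exactly $y_{t+1}=(I-\tilde A_t)y_t$. Here $\tilde A_t$ is obtained from $A(\tilde s_t)$ by replacing each $\phi''(p_i\tilde s_t)$ with the mean of $\phi''$ between the points $p_i\tilde s_t\pm\langle u_i,y_t\rangle$.

Both $\log q$ and $\log\phi''$ are $1$-Lipschitz. Whenever $\|y_t\|\le r$, we therefore have
$$
e^{-r}A(\tilde s_t)\preceq\tilde A_t\preceq e^rA(\tilde s_t),\qquad e^{-r}h(\tilde s_t)\le\tilde s_{t+1}-\tilde s_t\le e^rh(\tilde s_t).\tag{10}
$$

*Step 1: Tube invariance.* For part (i), put $B=e^{4n}$, $r=B\|y_0\|$ and $\rho=3\kappa r$. Then $\rho\le3e^{-2}<\frac12$. We prove by induction that
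$$
\|y_t\|\le r,\qquad|\tilde s_t-s_t|\le2r .
$$
Assume this up to time $t$. For $j\le t$, (10) gives
$$
e^{-\rho}A_j\preceq\tilde A_j\preceq e^\rho A_j.\tag{11}
$$
Lemma 1 and $h(s_0)\le\frac12$ give $\|A_j\|\le2n/(j+4)$, and so $\|\tilde A_j\|\le4n/(j+4)$. Any product of consecutive factors $I-A_j$, or of consecutive factors $I-\tilde A_j$, thus has norm at most
$$
\prod_{j\ge0}\max\Big\{1,\frac{4n}{j+1}\Big\}=\frac{(4n)^{4n}}{(4n)!}\le B .
$$
In particular $\|y_{t+1}\|\le r$.

The maps $s\mapsto s+h(s)$ and $s\mapsto s+e^rh(s)$ are increasing on $[s_0,\infty)$, because $e^r\kappa h(s_0)<1$. Lemma 1 also gives $h(s+2r)\le e^{-r}h(s)$. Hence
$$
\tilde s_{t+1}\le s_t+2r+e^rh(s_t+2r)\le s_{t+1}+2r,
$$
$$
s_{t+1}\le\tilde s_t+2r+h(\tilde s_t+2r)\le\tilde s_{t+1}+2r .
$$
This closes the induction.

*Step 2: The linearization error.* Fix $T$ and a unit vector $\xi$. Define $z_T=\xi$ and $z_t=(I-A_t)z_{t+1}$, so that $\|z_t\|\le B$. Then
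$$
\langle\xi,\,y_T-J_Ty_0\rangle=\sum_{t<T}z_{t+1}^\top(A_t-\tilde A_t)\,y_t .
$$
By (11), $\pm(A_t-\tilde A_t)\preceq2\rho A_t$. By Cauchy–Schwarz, the sum is at most
$$
2\rho\Big(\sum_{t<T}z_{t+1}^\top A_tz_{t+1}\Big)^{1/2}\Big(\sum_{t<T}y_t^\top A_ty_t\Big)^{1/2}.
$$
Since $\|A_t\|\le n/2$, the terms with $t<4n$ contribute at most $2n^2B^2$ and $2n^2r^2$ to these two sums. For $t\ge4n$, both $A_t$ and $\tilde A_t$ lie between $0$ and $I$, so
$$
z_{t+1}^\top A_tz_{t+1}\le\|z_{t+1}\|^2-\|z_t\|^2,\qquad y_t^\top A_ty_t\le2\big(\|y_t\|^2-\|y_{t+1}\|^2\big).
$$
These terms telescope to at most $1$ and $2r^2$. Therefore
$$
\|y_T-J_Ty_0\|\le2\rho\sqrt{12}\,n^2Br\le21\kappa n^2B^3\|y_0\|^2\le\kappa e^{16n}\|y_0\|^2 .
$$

*Step 3: Necessity of exponential smallness.* In part (ii), $q\le2\phi''$ on $[0,\infty)$ gives $h(s_0)\le48\gamma^2$. Suppose $\|y_t\|\le\log4$ for all $t$. By (10), every parallel step is at most $192\gamma^2$. Thus $\tilde s_t\le s_0+\log2$ during at least the first
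$$
\frac{\log2}{192\gamma^2}\ge\frac1{280\gamma^2}
$$
steps. At each of them (10) gives $\tilde A_t\ge24/(4\cdot2)=3$, so $\|y_{t+1}\|\ge2\|y_t\|$. It follows that $M\|y_0\|\le\log4$.

The same estimates hold for $s_t$ and $A_t$, and give $\sup_t\|J_t\|\ge M$. ∎
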